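# Maximum Likelihood Memorizes Rankings: Sharp Thresholds for Mixtures of Plackett-Luce Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixtures of Plackett-Luce (PL) models are usually fitted by maximum likelihood, and recent algorithms take care to optimize the true likelihood instead of a surrogate. We ask how many rankings are needed before its maximizer is worth finding. Although the likelihood is bounded, a component can gain about $\log n!$ in log-likelihood by collapsing onto one observed ranking of the $n$ items. For a fixed number of components with bounded utilities, we show that this causes two sharp phase transitions in the sample size $m$.

First, when the components are a constant distance apart, there is an explicit threshold of order $n\log n$. Below it, the maximum likelihood estimate does not exist and every maximizing sequence memorizes training rankings. Above it, the estimate exists and has error $O(\sqrt{n/m})$. Second, BIC selects the largest permitted number of components below a threshold of order $n^2$, and the correct number above it. For nearly uniform utilities this threshold is $n^2/e^2$. Bounding the fitted utilities lowers the two sample requirements to order $n$ and $n\log n$.

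## 1 Introduction

Rankings collected from voters, customers or annotators rarely come from a single population, and mixtures of PL models (Plackett 1975; Luce 1959) are a standard way to describe them. A PL model with utilities $\theta\in\mathbb R^n$ gives the ranking $\pi=[\pi_1,\dots,\pi_n]$, best item first, the probability

$$P_\theta(\pi)=\prod_{i=1}^{n}\frac{e^{\theta_{\pi_i}}}{\sum_{j\ge i}e^{\theta_{\pi_j}}}.$$

We write $\pi(i)$ for the position of item $i$.

Nguyen and Zhang (2023) fit PL mixtures by spectral initialization followed by EM. Their algorithm is designed to optimize the true likelihood and to handle large $n$. These two aims raise a question: *when $n$ is large, does the maximum likelihood estimate (MLE) exist, and is it accurate?* The model has order $n$ parameters and a bounded likelihood, so one might expect order $n$ rankings to be enough. We show that they are not, and we find the exact requirement.

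**Problem Descriptions.** Let $\mathcal M_K$ be the set of mixtures of $K$ PL models, with zero weights allowed. We observe independent rankings $\pi_1,\dots,\pi_m$ from $P^*=\sum_{k\le K^*}\beta_k^*P_{\theta^{*k}}$. Utilities are defined up to a shift, so we set

$$\|x\|_\circ=\min_a\|x-a\mathbf 1\|_2,\qquad \operatorname{dist}(\boldsymbol\theta,\boldsymbol\theta^*)^2=\min_\sigma\sum_k\|\theta^{\sigma(k)}-\theta^{*k}\|_\circ^2,$$

where $\sigma$ ranges over relabelings. We fix $B\ge2$ and $K_{\max}>K^*$, let $n\to\infty$, and assume throughout that

$$\|\theta^{*k}\|_\infty\le B,\quad \beta^*_k\ge\frac1B,\quad \|\theta^{*k}-\theta^{*k'}\|_\circ\ge\frac1B\ \ (k\ne k'),\quad \log^2n\le m\le n^B .$$

Fitted utilities are unrestricted unless we say otherwise. Define

$$\ell(Q)=\sum_{l=1}^m\log\frac{Q(\pi_l)}{P^*(\pi_l)},\qquad \Lambda_K=\sup_{Q\in\mathcal M_K}\ell(Q),\qquad N=\log n!.$$

The denominator in $\ell$ does not affect its maximizers. An MLE is a mixture in $\mathcal M_{K^*}$ that attains $\Lambda_{K^*}$. BIC selects the $\hat K\le K_{\max}$ that maximizes $\Lambda_K-\frac{Kn-1}{2}\log m$.

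We write "whp" for "with probability tending to one". Positive constants $c,C$ do not depend on $n$ or $m$.

**Prior Works.** For a single PL model, the MLE exists when the comparison graph is strongly connected (Hunter 2004), and error of order $\sqrt{n/m}$ is unavoidable (Hajek, Oh and Xu 2014). Work on PL mixtures has addressed EM (Gormley and Murphy 2008), identifiability (Zhao, Piech and Xia 2016; Zhang et al. 2022) and spectral methods (Shah and Song 2018; Nguyen and Zhang 2023). The finite sample guarantee of Nguyen and Zhang concerns their initializer, under separation that grows with $n$. We know of no earlier threshold for the existence of the MLE or the consistency of BIC in this model.

Collapse onto one observation is classical for Gaussian mixtures with free variances, where the likelihood is unbounded (Kiefer and Wolfowitz 1956) and constraints are the usual remedy (Hathaway 1985). Biernacki (2007) studies degeneracy with a bounded likelihood for grouped Gaussian data. In our setting, collapse has a finite reward that competes with the signal and produces a phase transition. Candès and Sur (2020) found a transition for the existence of the MLE in logistic regression, through the different mechanism of linear separability.

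Consistency of BIC for mixtures is known in fixed dimension under regularity and parameter constraints (Keribin 2000; Gassiat and van Handel 2013). For high-dimensional Gaussian location mixtures, Doss et al. (2023) obtain optimal rates and note logarithmic slack in existing analyses of the MLE. For PL mixtures, we prove that an extra logarithm in the sample size is necessary.

**Our Contributions.** We prove

- A sharp threshold of order $n\log n$ for the existence and consistency of the MLE, and a description of all maximizing sequences below it;
- A sharp threshold of order $n^2$ for the consistency of BIC;
- That bounding the fitted utilities removes both obstructions.

## 2 The Memorization Algorithm

The following construction increases the likelihood without learning anything about the population.

> **Algorithm 1: Memorization**
>
> **Input:** A mixture $Q\in\mathcal M_K$ and a set $J\subset[m]$ of $j<m$ indices.
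>
> 1. For each $l\in J$, add a component with weight $1/m$ and utilities $\theta_i=-t\,\pi_l(i)$.
> 2. Multiply the old weights by $1-j/m$ and let $t\to\infty$.
>
> **Output:** $Q^J=(1-j/m)Q+\frac1m\sum_{l\in J}\delta_{\pi_l}$.

The output lies in the closure of $\mathcal M_{K+j}$. Since $(m-j)\log(1-j/m)\ge-j$,

$$\Lambda_{K+j}\ \ge\ \ell(Q^J)\ \ge\ \ell(Q)+\sum_{l\in J}\log\frac1{Q(\pi_l)}-j\log(em).\tag{1}$$

**Intuition behind Algorithm 1.** An accurate model gives a typical ranking probability $e^{-N+O(n)}$. A memorizing component therefore earns about $n\log n$. A real component at constant separation earns order $m$, and BIC charges $\frac n2\log m$ per component. These quantities balance at $m\asymp n\log n$ and at $m\asymp n^2$.

**Remarks.** The difficulty is to show that nothing does better. A direct covering argument has error of order $n\log n$, as large as the effect under study. We split components into *steep* and *flat* ones according to the spread of their utilities. A steep component can explain at most one training ranking (Appendix B). For $m=O(N)$, flat components can overfit by only $O(n\log\log n)$ (Appendix C).

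## 3 Theoretical Analysis

Section 3.1 treats estimation with $K^*$ known, Section 3.2 treats BIC, and Section 3.3 treats constrained fits. All proofs are in the appendices.

### 3.1 Parameter Estimation

For the first theorem, we assume that the separation is also bounded above:

$$\|\theta^{*k}-\theta^{*k'}\|_\circ\le B\quad\text{for all }k,k'.\tag{2}$$

Define

$$D_K=\inf_{Q\in\mathcal M_K}\mathrm{KL}(P^*\|Q),\qquad \Phi(j)=jN-mD_{K^*-j},\qquad m_{\rm MLE}=\max_{1\le j<K^*}\frac{jN}{D_{K^*-j}}.$$

Thus $\Phi(j)$ is the net gain from using $j$ components for memorization.

**Theorem 1.** *Suppose $K^*\ge2$ and (2) holds, and fix $\eta\in(0,1)$. Then $m_{\rm MLE}\asymp n\log n$, and whp*

$$\Lambda_{K^*}=\max_{0\le j<K^*}\Phi(j)+o(N).\tag{3}$$

*(i) If $m\le(1-\eta)m_{\rm MLE}$, then whp no MLE exists, and $\operatorname{dist}\to\infty$ along every maximizing sequence. Every limit point of such a sequence is a mixture of*

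- *point masses at $j\ge1$ distinct training rankings, each of weight $(1+o(1))/m$, and*
- *a distribution in the closure of $\mathcal M_{K^*-j}$.*

*The number $j$ maximizes $\Phi$ up to $o(N)$. The limit has total variation distance at least $c$ from $P^*$.*

*(ii) If $m\ge(1+\eta)m_{\rm MLE}$, then whp an MLE exists, and every MLE satisfies $\operatorname{dist}(\hat{\boldsymbol\theta},\boldsymbol\theta^*)\le C\sqrt{n/m}$.*

For two components, the threshold is $\log n!/D_1$. Below the threshold, an algorithm that returns an accurate estimate cannot be close to maximizing the likelihood.

### 3.2 Model Selection

We now drop (2). Let $H$ be the largest Shannon entropy of a true component, and set

$$m_{\rm BIC}=e^{2H/n}.$$

Since $N-2Bn\le H\le N$, we have $m_{\rm BIC}\asymp n^2$.

**Theorem 2.** *Let $K^*\ge1$ and fix $\eta\in(0,1)$. The following hold whp.*

*(i) If $m\le(1-\eta)m_{\rm BIC}$, then $\hat K=K_{\max}$.*

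*(ii) If $m\ge(1+\eta)m_{\rm BIC}$, then $\hat K=K^*$.*

*(iii) If $m/N\to\infty$ and $m\le n^{3-\eta}$, then $\Lambda_K-\Lambda_{K^*}=(K-K^*)H+o(n)$ for $K^*<K\le K_{\max}$.*

Counting parameters suggests that a surplus component gains order $n$. Part (iii) shows that it gains about $n\log n$. Even on uniformly random rankings, BIC reports as many subpopulations as it is allowed to until $m$ reaches $n^2/e^2$.

The theorem concerns the usual in-sample BIC. Nguyen and Zhang evaluate their criterion on held-out rankings, where memorization earns nothing. Our result gives a reason for that choice.

### 3.3 Bounded Utilities

**Theorem 3.** *Restrict all fitted utilities to $[-B,B]$. If $m\ge Cn$, then whp every maximizer with $K^*$ components satisfies $\operatorname{dist}\le C\sqrt{n/m}$. If $m\ge Cn\log n$, then whp BIC computed from the restricted fits selects $K^*$.*

Under (2) and for $n\ll m\ll n\log n$, the parameters can therefore be estimated consistently although unrestricted maximum likelihood fails.

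## 4 An Example

In the synthetic experiments of Nguyen and Zhang, only the first $L$ utilities of each component are nonzero. Fix $L$, the weights, and distinct utility vectors on these $L$ items. Let $f^*$ be the mixture, with weights $\beta_k^*$, of the product densities $\bigotimes_{i\le L}\mathrm{Exp}(e^{\theta_i^{*k}})$. Let $\bar D_K$ be the infimum of $\mathrm{KL}(f^*\|f)$ over mixtures $f$ of $K$ products of exponential densities.

**Proposition 4.** *In this model $D_K\to\bar D_K$ and $m_{\rm BIC}\sim n^2/e^2$. For $K^*=2$, we have $m_{\rm MLE}\sim n\log n/\bar D_1$, where*

$$\bar D_1=\int f^*\log f^*+\sum_{i\le L}\Big(1+\log\sum_k\beta_k^*e^{-\theta_i^{*k}}\Big).$$

## 5 Conclusion

Memorization determines when maximum likelihood and BIC work for PL mixtures on many items. Our results are asymptotic and concern global maximizers. They do not say how often a given EM initialization reaches a memorizing solution. Partial rankings, and the exact estimation threshold under growing separation, remain open.

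## References

- Barron, A.; Cover, T. 1991. Minimum complexity density estimation. *IEEE Trans. Inf. Theory*.
- Biernacki, C. 2007. Degeneracy in the maximum likelihood estimation of univariate Gaussian mixtures for grouped data and behaviour of the EM algorithm. *Scand. J. Statist.*
- Candès, E.; Sur, P. 2020. The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. *Ann. Statist.*
- Chatterjee, S.; Barron, A. 2014. Information theoretic validity of penalized likelihood. *ISIT*.
- Chen, J. 1995. Optimal rate of convergence for finite mixture models. *Ann. Statist.*
- Doss, N.; Wu, Y.; Yang, P.; Zhou, H. 2023. Optimal estimation of high-dimensional Gaussian location mixtures. *Ann. Statist.*
- Gassiat, E.; van Handel, R. 2013. Consistent order estimation and minimal penalties. *IEEE Trans. Inf. Theory*.
- Gormley, I. C.; Murphy, T. B. 2008. Exploring voting blocs within the Irish electorate. *JASA*.
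- Hajek, B.; Oh, S.; Xu, J. 2014. Minimax-optimal inference from partial rankings. *NeurIPS*.
- Hathaway, R. 1985. A constrained formulation of maximum-likelihood estimation for normal mixture distributions. *Ann. Statist.*
- Keribin, C. 2000. Consistent estimation of the order of mixture models. *Sankhyā A*.
- Kiefer, J.; Wolfowitz, J. 1956. Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *Ann. Math. Statist.*
- Luce, R. D. 1959. *Individual Choice Behavior*. Wiley.
- Nguyen, D.; Zhang, A. Y. 2023. Efficient and accurate learning of mixtures of Plackett-Luce models. *AAAI*; arXiv:2302.05343.
- Plackett, R. L. 1975. The analysis of permutations. *Appl. Statist.*
- Shah, D.; Song, D. 2018. Learning RUMs: reducing mixture to single component via PCA. arXiv:1812.11917.
- Zhang, X.; Zhang, X.; Loh, P.-L.; Liang, Y. 2022. On the identifiability of mixtures of ranking models. arXiv:2201.13132.
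- Zhao, Z.; Piech, P.; Xia, L. 2016. Learning mixtures of Plackett-Luce models. *ICML*.

## A Preliminaries

All statements below are for large $n$ and $K\le K_{\max}$. For nonnegative measures on rankings, write $|G|$ for the total mass, and set

$$\operatorname{Aff}(G,G')=\sum_\pi\sqrt{GG'},\qquad h^2(G,G')=\sum_\pi(\sqrt G-\sqrt{G'})^2 .$$

For bounded masses, $h^2\le\|G-G'\|_1\le Ch$. Let $\ell_I(G)$ be the sum defining $\ell(G)$ restricted to $l\in I$. We also use the pseudometric

$$d(\theta,\theta')^2=\min_a\sum_i\min\{(\theta_i-\theta_i'-a)^2,1\}.$$

Sorting independent *clocks* $T_i\sim\mathrm{Exp}(e^{\theta_i})$ in increasing order gives a ranking with law $P_\theta$. Hence the orders induced on disjoint sets of items are independent PL rankings. Directly from the definition, for a constant $V$ and $\|\theta\|_\infty\le V$,

$$|\log P_\theta(\pi)+N|\le2Vn,\qquad \|\nabla_\theta\log P_\theta(\pi)\|_\infty\le C\log n.\tag{4}$$

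### A.1 Distances between PL Models

Like Nguyen and Zhang, we use the independence of disjoint pairs.

**Lemma A.1.** *Fix a constant $V$ and let $\|\theta'\|_\infty\le V$. For all $\theta$:*

*(a) $\operatorname{Aff}(P_\theta,P_{\theta'})\le\exp(-c_0d(\theta,\theta')^2)$ for a constant $c_0\in(0,1]$.*

*(b) For fixed $\alpha>0$, $\operatorname{Aff}(P_\theta,P_{\theta'})\ge\alpha$ implies $\|\theta-\theta'\|_\circ\le C_\alpha$.*

*(c) For every direction $v$ and event $E$, we have $\sum_{\pi\in E}|\partial_vP_\theta(\pi)|\le\|v\|_2\sqrt{P_\theta(E)}$ and $\|\partial_v^2P_\theta\|_1\le2\|v\|_2^2$.*

*(d) If $\|v\|_\infty\le V$ and $\gamma=e^{-V}/2$, then $\sum_\pi P_\theta^{1+\gamma}P_{\theta+v}^{-\gamma}\le e^{C\|v\|_2^2}$. In particular, $\mathrm{KL}(P_\theta\|P_{\theta+v})\le C\|v\|_2^2$.*

*Proof.* (a) Let $u=\theta-\theta'$ have median $a$. Pair its $i$-th largest coordinate with its $i$-th smallest. Each pair $(i,j)$ satisfies $|u_i-u_j|=|u_i-a|+|u_j-a|$. Its comparison probabilities $p,p'$ under the two models differ by at least $c\min\{|u_i-u_j|,1\}$. The comparisons are independent, and each has affinity at most $e^{-(p-p')^2/2}$. Data processing gives the claim.

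(b) By (a), after a shift only $O(1)$ items have $|u_i|>1$. Take such an item $i$ and $q$ items with $|u_j|\le1$. Let $E$ be the event that $i$ precedes all $q$ items if $u_i>0$, and that it follows them all if $u_i<0$. Then

$$P_\theta(E^c)\le qe^{2V+1-|u_i|},\qquad P_{\theta'}(E)\le\frac{e^{2V}}q+\prod_{j=2}^{q+1}\Big(1-\frac{e^{-2V}}j\Big).$$

Choose a constant $q$ that makes the second bound at most $\alpha^2/4$. Since $\alpha\le\sqrt{P_{\theta'}(E)}+\sqrt{P_\theta(E^c)}$, we get $|u_i|=O(1)$. The squares of the other coordinates have bounded sum by (a).

(c) Let $f$ be the density of the clocks, $E_i=e^{\theta_i}T_i$, and $S=\sum v_i(1-E_i)$. Then $\partial_vf=fS$, $\partial_v^2f=f(S^2-\sum v_i^2E_i)$ and $\mathbb ES^2=\|v\|_2^2$. Integrate and apply Cauchy–Schwarz.

(d) By data processing from the clocks, the sum is at most $\prod_ie^{-\gamma v_i}/(1-\gamma(e^{v_i}-1))$. Each factor is $e^{O(v_i^2)}$. Jensen's inequality gives the KL bound. ∎

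### A.2 Rounding

The *$\tau$-rounding* $\vartheta$ of $\theta$ moves each coordinate, independently and without bias, to an adjacent multiple of $\tau$. Random rounding in likelihood bounds appears in Chatterjee and Barron (2014).

**Lemma A.2.** *Let $G_0=\epsilon P^*+\sum_ab_aP_{\theta^a}$ be nonzero with nonnegative coefficients, and obtain $G$ by $\tau$-rounding each $\theta^a$. For every $\pi$,*

$$\mathbb E\log G(\pi)\ge\log G_0(\pi)-n\tau^2/8 .$$

*Proof.* Hoeffding's lemma gives $\mathbb Ee^{\vartheta_i}\le e^{\theta_i+\tau^2/8}$. Jensen's inequality, applied to each of the $n$ denominators, gives $\mathbb E\log P_\vartheta(\pi)\ge\log P_\theta(\pi)-n\tau^2/8$. Now apply Jensen's inequality to the convex, increasing log-sum-exp function. ∎

Define

$$\Theta(V,t)=\{\theta:\|\theta\|_\infty\le n^2,\ \#\{i:|\theta_i|>V\}\le t\},\qquad\Gamma=n\log(2+V)+t\log n .$$

Let $\Theta_\tau$ be the set of possible $\tau$-roundings of points of $\Theta(V,t)$. Here $V$ and $t$ may grow with $n$.

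**Lemma A.3.** *For $n^{-B}\le\tau\le1$, $\|\theta'\|_\infty\le2n^2$, $\kappa\in(0,1]$ and $\rho>0$,*

$$\sum_{\vartheta\in\Theta_\tau}e^{-\kappa d(\vartheta,\theta')^2/\tau^2}\le e^{C\Gamma}\kappa^{-n/2},\qquad\#\{\vartheta\in\Theta_\tau:d(\vartheta,\theta')\le\rho\}\le e^{C\Gamma}\Big(1+\frac{\rho^2}{n\tau^2}\Big)^{n/2}.$$

*Proof.* Round the optimal shift to some $a\in\tau\mathbb Z$ with $|a|\le4n^2$. There are $n^{O(1)}$ such values, and

$$d(\vartheta,\theta')^2\ge\tfrac12\sum_i\min\{(\vartheta_i-\theta_i'-a)^2,1\}-n\tau^2 .$$

There are $n^{O(t)}$ choices for the positions and values of the coordinates exceeding $V+1$ in absolute value. Summing over any other coordinate gives at most

$$1+\sqrt{2\pi/\kappa}+(2V+3)\tau^{-1}e^{-\kappa/(2\tau^2)}\le C(2+V)\kappa^{-1/2}.$$

This proves the first bound. Taking $\kappa=\min\{1,n\tau^2/\rho^2\}$ gives the second. ∎

### A.3 Uniform Identifiability

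The next lemma is a dimension-free, first-order version of the strong identifiability condition of Chen (1995).

**Lemma A.4.** *Fix $p$ and $V$. Suppose $\theta^1,\dots,\theta^p\in[-V,V]^n$ have pairwise $\|\cdot\|_\circ$-distances at least $1/V$. For all scalars $a_k$ and vectors $v^k$,*

$$\Big\|\sum_k(a_kP_{\theta^k}+\partial_{v^k}P_{\theta^k})\Big\|_1\ge c\sum_k(|a_k|+\|v^k\|_\circ).$$

*Proof.* Otherwise there is a sequence $n\to\infty$ along which the left side tends to zero, the sum on the right equals one, and $v^k\perp\mathbf 1$. We pass to subsequences freely and assume $a_k\to\bar a_k$.

Group together components whose distances stay bounded. By Lemma A.1(b), each group has an event whose probability tends to one under its members and to zero under the other components. By Lemma A.1(c), the sum over each group tends to zero separately. We may therefore keep one group and write $\theta^k=\theta^1+u^k$, after shifts, with $u^k\perp\mathbf 1$ and $\|u^k\|_2\le C$.

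**Splitting the items.** Let $X$ have the vectors $u^k,v^k$ as its columns, and let $x_i$ be its rows. Number the items so that $\|x_i\|$ decreases. We may assume $x_i\to\bar x_i$ and $\theta^1_i\to\bar\theta_i$ for each fixed $i$. Choose $q_n\to\infty$ with $q_n\le\sqrt n$ so slowly that $\sum_{i\le q_n}\|x_i-\bar x_i\|^2\to0$.

Let $\mathcal R$ consist of the last $\sqrt n+O(1)$ items. Let $\mathcal S$ consist of the other items after $q_n$, with $|\mathcal S|$ even. Then

$$\sum_{i\in\mathcal R}\|x_i\|^2\to0,\qquad\max_{i\in\mathcal S}\|x_i\|\to0,\qquad\Big\|\sum_{i\in\mathcal S}x_i\Big\|=O(n^{1/4}).$$

For a vector $z$ centered on $\mathcal S$, the sum of $z_iz_jz_kz_l$ over distinct indices is $3\|z\|_2^4-6\|z\|_4^4$. A uniformly random perfect matching of $\mathcal S$ thus satisfies $\mathbb E(\sum_{(i,j)}z_iz_j)^2=O(\|z\|_2^4/n)$. Apply this to the centered columns of $X$ and their pairwise sums. We obtain a matching with

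$$\sum_{(i,j)}(x_i-x_j)(x_i-x_j)^\top=\sum_{i\in\mathcal S}x_ix_i^\top+o(1).$$

Let $p_{ij}=P_{\theta^1}(T_i<T_j)$, and let $\Sigma$ be the limit of $\sum_{(i,j)}p_{ij}(1-p_{ij})(x_i-x_j)(x_i-x_j)^\top$. Since $p_{ij}(1-p_{ij})\ge c$, for every fixed $y$,

$$\Sigma y=0\ \text{ and }\ \bar x_i^\top y=0\text{ for all }i\quad\Longrightarrow\quad\|Xy\|_2\to0.\tag{5}$$

**The limit experiment.** Under the utilities $\theta^1+Xy$, the Lindeberg theorem gives

$$Z=\sum_{(i,j)}(x_i-x_j)(\mathbf 1[T_i<T_j]-p_{ij})\Rightarrow\mathcal N(\Sigma y,\Sigma).$$

For fixed $i$, the number of items of $\mathcal R$ ahead of $i$, divided by $|\mathcal R|+1$, is $F_n(T_i)+o_P(1)$. Here $F_n$ is the average clock distribution function on $\mathcal R$ under $\theta^1$, and $F_n'$ is bounded below on bounded intervals. Applying $F_n^{-1}$ gives a function $\hat T_i$ of the ranking with $\hat T_i-T_i\to0$ in probability. Hence, for fixed $q$,

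$$(\hat T_1,\dots,\hat T_q,Z)\Rightarrow\mu_y=\bigotimes_{i\le q}\mathrm{Exp}(e^{\bar\theta_i+\bar x_i^\top y})\otimes\mathcal N(\Sigma y,\Sigma).$$

Expectations of bounded continuous functions converge pointwise in $y$. Their second derivatives are uniformly bounded by Lemma A.1(c), so their first derivatives converge too. Let $y_k,y_k'$ be the coordinate vectors with $Xy_k=u^k$ and $Xy_k'=v^k$. Then

$$\sum_k(\bar a_k\mu_{y_k}+\partial_{y_k'}\mu_{y_k})=0 .$$

Relative to Lebesgue measure times $\mathcal N(0,\Sigma)$ on $\mathbb R_+^q\times\operatorname{range}\Sigma$, the $k$-th term has as its density an affine function times

$$\exp\Big(-\sum_{i\le q}e^{\bar\theta_i+\bar x_i^\top y_k}t_i+y_k^\top z\Big).$$

By (5) and the separation assumption, these exponentials are distinct for large $q$. Distinct exponentials are linearly independent over polynomials, so every affine factor vanishes. Its linear part gives $\Sigma y_k'=0$ and $\bar x_i^\top y_k'=0$ for $i\le q$. Its constant part then gives $\bar a_k=0$. Since $q$ is arbitrarily large, (5) yields $\|v^k\|_2\to0$. This is a contradiction. ∎

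**Corollary A.5.** *There are constants $\xi,\rho_0\in(0,1)$ with the following properties.*

*(a) If $\theta^k,\vartheta^k$ are within $\xi$ of $\theta^{*k}$ in $\|\cdot\|_\circ$, and $b_k,b_k'\ge0$, then*

$$\Big\|\sum_{k\le K^*}(b_kP_{\theta^k}-b_k'P_{\vartheta^k})\Big\|_1\ge c\sum_kb_k\|\theta^k-\vartheta^k\|_\circ .$$

*(b) Suppose $G=\sum_{a\le K}b_aP_{\theta^a}$ has $b_a\ge0$ and $\|G-P^*\|_1\le\rho_0$. Then each $\theta^{*k}$ is within $\xi$ of a component of weight at least $c$, called its anchor. The anchors are distinct, so $K\ge K^*$.*

*Proof.* (a) Expand $P_{\theta^k}$ around $\vartheta^k$ and apply Lemma A.4. By Lemma A.1(c), the remainder is at most $2\xi\sum b_k\|\theta^k-\vartheta^k\|_\circ$. Take $\xi\le1/(4B)$ small enough.

(b) Consider a sequence of counterexamples with $\|G-P^*\|_1\to0$, and pass to a subsequence. A component whose distance from every true component diverges has vanishing weight, by Lemma A.1(b). The others are bounded after shifts. Merge fitted and true components whose distances vanish, which costs $o(1)$ by Lemma A.1(c). Lemma A.4 now shows that the components approaching $\theta^{*k}$ have total weight $\beta_k^*+o(1)$. One of them has weight at least $1/(2BK_{\max})$, a contradiction. ∎

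## B Flat and Steep Components

Set $s=\lceil n/\log n\rceil$, $g=\lceil n/\log^3n\rceil$ and $W=\log^5n$. Let $w(\theta)$ be the $2s$-th largest utility minus the $2s$-th smallest. Call $\theta$ *flat* if $w(\theta)\le W$, and *steep* otherwise. Note that $gW/N\to\infty$.

**Lemma B.1.** *Whp the training rankings are distinct and, for all $\theta$ and all $l\ne l'$,*

$$P_\theta(\pi_l)P_\theta(\pi_{l'})\le e^{-g\,w(\theta)}.$$

*Proof.* Let $F$ be the set of items that are among the first $s$ in $\pi_l$ and among the last $s$ in $\pi_{l'}$. Condition on $\pi_{l'}$ and generate $\pi_l$ from the top. Until $g$ of those last $s$ items have been drawn, each draw hits one with probability at least $e^{-2B}s/(2n)$. A binomial Chernoff bound gives $\Pr(|F|<g)\le e^{-cn/\log^2n}$. So whp $|F|\ge g$ for all $l\ne l'$. In particular, the rankings are distinct.

Let $\nu(\pi,A)$ count the items outside $A$ that precede some item of $A$, and put $A_x=\{i:\theta_i>x\}$. Then

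$$-\log P_\theta(\pi)\ge\sum_i\Big(\max_{j:\pi(j)\ge\pi(i)}\theta_j-\theta_i\Big)=\int\nu(\pi,A_x)\,dx .$$

On an interval of length $w(\theta)$, both $A_x$ and its complement have at least $2s$ items. Fix such an $x$.

- If $A_x$ meets $F$, one of its items is among the last $s$ in $\pi_{l'}$. Hence $\nu(\pi_{l'},A_x)\ge s\ge g$.
- Otherwise, every item of $F$ lies outside $A_x$ and precedes some item of $A_x$ in $\pi_l$. Hence $\nu(\pi_l,A_x)\ge g$.

Integrating over $x$ proves the lemma. ∎

**Lemma B.2.** *A flat $\theta$ satisfies $\max_\pi P_\theta(\pi)\le e^{-N/2}$.*

*Proof.* Split the central $n-4s$ items into at most $W+1$ groups of sizes $n_b$, each with utility range at most one. The orders within the groups are independent, so

$$P_\theta(\pi)\le\prod_b\frac{e^{n_b}}{n_b!}\le\frac{(e(W+1))^n}{(n-4s)!}=e^{-N+O(n\log\log n)}.\qquad∎$$

## C Uniform Likelihood Bounds

We first compare KL divergence with a truncated exponential moment. Expectations in the next lemma are under $P^*$.

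**Lemma C.1.** *Assume (2). Then $D_K\le C$, and the following hold for all $Q\in\mathcal M_K$.*

*(a) For fixed $\alpha>0$, there are constants $\gamma\in(0,1)$ and $C$ such that $\operatorname{Aff}(Q,P^*)\ge\alpha$ implies $\mathbb E(P^*/Q)^\gamma\le C$.*

*(b) For fixed $\eta>0$, there are constants $\epsilon_0,\lambda\in(0,1)$ such that $\mathbb E(Q/P^*+\epsilon_0)^\lambda\le e^{-\lambda(D_K-\eta)}$.*

*Proof.* Convexity and Lemma A.1(d) give $D_K\le\mathrm{KL}(P^*\|P_{\theta^{*1}})\le C_1$.

(a) We have $\operatorname{Aff}(Q,P^*)\le\sum_{a,k}\sqrt{\beta_a}\operatorname{Aff}(P_{\theta^a},P_{\theta^{*k}})$. So some component of $Q$ has weight at least $c$ and affinity at least $c$ with a true component. By Lemma A.1(b) and (2), it is within distance $C$ of every true component. Lemma A.1(d) and convexity of $x^{1+\gamma}$ finish the argument.

(b) Put $Y=\log(Q/P^*+\epsilon_0)$. We claim that $-\mathbb EY\ge D_K-\eta/2$ for small $\epsilon_0$. This is clear if $-\mathbb EY\ge C_1$. Otherwise

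$$e^{-C_1/2}\le\mathbb Ee^{Y/2}\le\operatorname{Aff}(Q,P^*)+\sqrt{\epsilon_0},$$

so (a) applies with $\alpha=e^{-C_1/2}/2$. Then

$$\mathrm{KL}(P^*\|Q)+\mathbb EY=\mathbb E\log(1+\epsilon_0P^*/Q)\le C\epsilon_0^\gamma/\gamma,$$

which proves the claim.

Since $Y\ge\log\epsilon_0$ and $\mathbb Ee^Y\le2$, we have $\mathbb Ee^{\lambda Y}\le1+\lambda\mathbb EY+C(\epsilon_0)\lambda^2$ for $\lambda\le1/2$. Take $\lambda$ small. ∎

We use three classes of utility vectors.

| Class | Represented by | Order of $\Gamma$ |
|---|---|---|
| The box $[-B,B]^n$ | $\Theta(B,0)$ | $n$ |
| Flat vectors | $\Theta(W,4s)$ | $n\log\log n$ |
| All vectors | $\Theta(n^2,0)$ | $N$ |

To justify the last two rows, replace each gap $x$ between consecutive sorted utilities by $\min\{x,n\}$, and shift the median to zero. In the product $1/P_\theta(\pi)=\prod_i\sum_{j:\pi(j)\ge\pi(i)}e^{\theta_j-\theta_i}$, each factor is at least one and increases by at most $ne^{-n}$. So every probability is multiplied by at least $1-n^2e^{-n}$, and a mixture moves by at most $2n^2e^{-n}$ in $\|\cdot\|_1$. These errors are negligible below.

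**Proposition C.2.** *Fix one of the three classes. Whp the following hold for every $Q\in\mathcal M_K$ with components in that class and every $I\subseteq[m]$ omitting at most $K_{\max}$ indices. Put $r=\max\{K-K^*,0\}$.*

*(a) $\ell_I(Q)\le-cm\,h^2(Q,P^*)+C\Gamma+Crn\log(2+m/n)$.*

*(b) For the flat class, $\ell_I(Q)\le\frac{rn}2\log(2+m/n)+Cn\log\log n$.*

*(c) For the flat class and under (2), $\ell_I(Q)\le-mD_K+o(m+N)$.*

*The only condition on $m$ needed here is $2K_{\max}\le m\le n^B$.*

*Proof.* We remove components far from the truth and round the others. We then sum exponential moments over a finite family, as in Barron and Cover (1991). There are polynomially many sets $I$, so a union bound over them is absorbed by an $O(n)$ term.

Set $\epsilon=n/(m+n)$ and $R=(4/c_0)\log(K^*\epsilon^{-3/2})$, so that $m\epsilon\le n$. Call $\theta$ *far* if $d(\theta,\theta^{*k})^2>R$ for all $k$, and *near* otherwise.

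**Far components.** Fix $S\subseteq[m]$ of size $u\ge1$, and take $\tau=u^{-1/2}$. By Lemma A.2, every far $\theta$ has a rounding $\vartheta$ with $\ell_S(P_\vartheta)\ge\ell_S(P_\theta)-n/8$. Its distances $d_k=d(\vartheta,\theta^{*k})$ satisfy $d_k^2\ge R/2-n/u$. For each fixed $\vartheta$ with this last property, Lemma A.1(a) gives

$$\mathbb Ee^{\ell_S(P_\vartheta)/2}=\operatorname{Aff}(P_\vartheta,P^*)^u\le(K^*)^u\sum_ke^{-c_0ud_k^2}\le e^{n/2}\epsilon^{3u/2}\sum_ke^{-c_0ud_k^2/2}.$$

Summing with Lemma A.3 gives $\mathbb E\sup_{\theta\text{ far}}e^{\ell_S(P_\theta)/2}\le e^{C\Gamma}\epsilon^{3u/2}$. Using $\sqrt{1+x}\le1+\sqrt x$ and expanding over $S$, we get

$$\mathbb E\sup_{\theta\text{ far}}\prod_{l=1}^m\Big(1+\frac{P_\theta(\pi_l)}{\epsilon P^*(\pi_l)}\Big)^{1/2}\le e^{C\Gamma}(1+\epsilon)^m\le e^{C\Gamma+n}.\tag{6}$$

**Near components.** Round each weight of $Q$ up to a multiple $b_a$ of $\epsilon$, and set $G_0=\epsilon P^*+\sum_{a\text{ near}}b_aP_{\theta^a}$. Pointwise,

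$$Q\le G_0\prod_{a\text{ far}}\Big(1+\frac{P_{\theta^a}}{\epsilon P^*}\Big).$$

Let $G$ be the rounding of $G_0$ with $\tau=m^{-1/2}$. By (6), Markov's inequality and Lemma A.2, whp for all $Q$ and $I$,

$$\ell_I(Q)\le\mathbb E_{\rm round}\,\ell_I(G)+C\Gamma.\tag{7}$$

Let $\mathcal U$ be the set of $\vartheta\in\Theta_\tau$ with $\min_kd(\vartheta,\theta^{*k})^2\le2R+2n/m$. Lemma A.3 gives

$$|\mathcal U|\le e^{C\Gamma}(3+2Rm/n)^{n/2}.\tag{8}$$

Every $G$ above belongs to the finite family $\mathcal G$ of measures $\epsilon P^*+\sum_{a\le K}b_aP_{\vartheta^a}$ with $\vartheta^a\in\mathcal U$, $b_a\in\epsilon\mathbb Z_{\ge0}$ and $\sum b_a\le1+K\epsilon$.

**Local counting.** For all $\rho>0$, we claim that

$$\#\{G\in\mathcal G:h(G,P^*)\le\rho\}\le e^{C\Gamma}|\mathcal U|^r(1+m\rho^2/n)^{Cn}.\tag{9}$$

If $\rho$ or $\epsilon$ exceeds a small constant, this follows from (8) by counting all of $\mathcal G$. Otherwise, Corollary A.5(b) gives $K^*$ anchors for $G-\epsilon P^*$. Fix the weights, the indices of the anchors and the $r$ other components. There are at most $e^n|\mathcal U|^r$ choices. By Corollary A.5(a), two measures in the ball that share these data have anchors within $C\rho$ of each other. Lemma A.3 now gives (9).

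**Proof of (a).** Summing (9) over the shells $(i-1)n\le mh^2<in$ gives

$$\sum_{G\in\mathcal G}e^{-mh^2(G,P^*)/8}\le e^{C\Gamma}|\mathcal U|^r .$$

We also have $\operatorname{Aff}(G,P^*)=1-\frac12(h^2(G,P^*)+1-|G|)$, with $|G|\le1+C\epsilon$ and $|I|\ge m/2$. Hence

$$\mathbb Ee^{\ell_I(G)/2}\le\exp\Big(-\frac m4\big(h^2(G,P^*)+1-|G|\big)+Cn\Big).$$

By Markov's inequality and a weighted union bound, whp for all $G$ and $I$,

$$\ell_I(G)\le-\frac m4h^2(G,P^*)-\frac m2(1-|G|)+C\Gamma+2r\log|\mathcal U|.\tag{10}$$

Let $f$ be the total weight of the far components of $Q$. Then $1-|G|\ge f-C\epsilon$ and $h^2(Q,G_0)\le f+C\epsilon$. Since $|G|=|G_0|$, Lemma A.2 gives

$$\mathbb E_{\rm round}h^2(G_0,G)\le\mathbb E_{\rm round}\sum_\pi G_0\log(G_0/G)\le Cn/m .$$

Therefore $h^2(Q,P^*)\le3f+3\,\mathbb E_{\rm round}h^2(G,P^*)+Cn/m$. Combining this with (7), (8) and (10) proves (a).

**Proof of (b).** By (10), $\ell_I(G)\le0$ unless $mh^2(G,P^*)\le CN$. By (9), at most $e^{Cn\log\log n}|\mathcal U|^r$ measures satisfy that condition. Each has $\mathbb Ee^{\ell_I(G)}=|G|^{|I|}\le e^{Cn}$. So whp

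$$\ell_I(G)\le r\log|\mathcal U|+Cn\log\log n\quad\text{for all }G\text{ and }I.$$

Now use (7), (8) and $R=O(\log n)$.

**Proof of (c).** Fix $\eta>0$ and take $\epsilon_0,\lambda$ from Lemma C.1(b). If $\epsilon>\epsilon_0$, then $m=O(n)$ and (b) suffices. Otherwise every $G\in\mathcal G$ is at most $(1+K\epsilon)(Q'+\epsilon_0P^*)$ for some $Q'\in\mathcal M_K$. Lemma C.1(b) and a union bound give, whp,

$$\ell_I(G)\le-|I|(D_K-\eta)+\lambda^{-1}(\log|\mathcal G|+Cn).$$

By (8), $\log|\mathcal G|=o(m+N)$. Since $\eta$ is arbitrary, (7) proves (c). ∎

## D Proofs of the Main Results

The *favorite* of a steep component is an index $l$ maximizing $P_\theta(\pi_l)$. By Lemma B.1, the component gives every other training ranking probability at most $e^{-gw(\theta)/2}$.

**Lemma D.1.** *Whp every $Q\in\mathcal M_K$ with $\ell(Q)\ge-1$ satisfies $\min_lQ(\pi_l)\ge e^{-CN}$. Suppose it has $j$ steep components, let $J$ be the set of their favorites, and put $I=[m]\setminus J$. Then its flat components have positive total weight, and their normalized mixture $Q^\flat\in\mathcal M_{K-j}$ satisfies*

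$$\ell(Q)\le\ell_J(Q)+\ell_I(Q^\flat)+1.\tag{11}$$

*Proof.* Proposition C.2(a), for the class of all vectors, gives $\ell_{[m]\setminus\{l\}}(Q)\le CN$. Together with (4), this proves the first claim. For $l\in I$, the steep components supply at most a fraction $e^{CN-gW/2}\le e^{-N}$ of $Q(\pi_l)$. Hence $Q^\flat(\pi_l)\ge(1-e^{-N})Q(\pi_l)$, and (11) follows. ∎

### D.1 Proof of Theorem 3

The restricted parameter set is compact and contains the truth. So a maximizer $Q$ exists and has $\ell(Q)\ge0$. Proposition C.2(a) gives $h^2(Q,P^*)\le Cn/m$. For $m\ge Cn$, Corollary A.5 then gives $\operatorname{dist}\le C\sqrt{n/m}$.

Now let $m\ge CN$. For $K<K^*$, Corollary A.5(b) and Proposition C.2(a) give $\ell(Q)\le-cm+Cn$. This loss exceeds the $O(N)$ saving in penalty. For $K=K^*+r$ with $r\ge1$, Proposition C.2(b) bounds $\ell(Q)$ by less than the extra penalty $\frac{rn}2\log m$. ∎

### D.2 Proof of Theorem 1

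For $K<K^*$, Corollary A.5(b), Pinsker's inequality and Lemma C.1 give $c\le D_K\le C$. Hence $m_{\rm MLE}\asymp N$. By (4), (11) and Proposition C.2(c), every $Q\in\mathcal M_{K^*}$ with $\ell(Q)\ge-1$ satisfies

$$\ell(Q)\le\Phi(j)-(j-|J|)N+\sum_{l\in J}\log Q(\pi_l)+o(m+N).\tag{12}$$

**Above the threshold.** Here $m\ge cN$ and $\Phi(j)\le-cm$ for $j\ge1$. By (12), every $Q$ with $\ell(Q)\ge0$ has only flat components. Proposition C.2(a) gives $\ell(Q)=o(N)$, which proves (3) in this case. It also gives $h(Q,P^*)=o(1)$.

By Corollary A.5(b), all components of such a $Q$ lie in $[-B-1,B+1]^n$ after shifts. So the supremum is attained, and Theorem 3 with $B+1$ proves (ii).

**The expansion for $m=O(N)$.** For each $j<K^*$, choose a nonrandom $Q\in\mathcal M_{K^*-j}$ with $\mathrm{KL}(P^*\|Q)=D_{K^*-j}+o(1)$. Its affinity with $P^*$ is at least $e^{-\mathrm{KL}/2}\ge c$. Lemma C.1(a) and $\mathbb E(Q/P^*)=1$ show that $\log(Q/P^*)$ has bounded variance.

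Apply (1) with $J=[j]$. By (4) and Chebyshev's inequality on the other $m-j$ rankings, $\Lambda_{K^*}\ge\Phi(j)-o(N)$ whp. Together with (12), this proves (3).

**Below the threshold.** Here $\max\Phi\ge\eta N$, while $\Phi(0)=0$. Let $\ell(Q)\ge\Lambda_{K^*}-1$. Comparing (3) with (12) gives

$$j=|J|\ge1,\qquad\Phi(j)\ge\max\Phi-o(N),\qquad Q(\pi_l)\ge e^{-o(N)}\quad(l\in J).$$

Take a steep component $\theta$ with weight $\beta$ and favorite $l$. By Lemmas B.1 and B.2, it supplies a fraction $1-o(1)$ of $Q(\pi_l)$. In particular, $\beta\ge e^{-o(N)}$ uniformly in $Q$.

Put $p=P_\theta(\pi_l)$ and $w=w(\theta)$. Two items have utilities differing by $w$, so $1-p\ge e^{-w}/2$. Replace $P_\theta$ by $\delta_{\pi_l}$. The $l$-th term of $\ell$ increases by at least $\log(1+\beta(1-p))\ge\beta(1-p)/2$. By Lemmas B.1 and D.1, the other terms decrease in total by at most

$$2m\beta e^{CN-gw/2}\le\beta e^{-w}/8\le\beta(1-p)/4 .$$

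The new distribution lies in the closure of $\mathcal M_{K^*}$. Therefore

$$\Lambda_{K^*}-\ell(Q)\ge\beta(1-p)/4>0,\tag{13}$$

and no MLE exists.

Now fix the data and take a maximizing sequence. Any subsequence has a further subsequence on which the weights and component distributions converge, and on which the indices and favorites of the steep components are constant. By (13), each steep component converges to the point mass at its favorite. This forces $\operatorname{dist}\to\infty$.

Let $\bar Q=\sum_a\bar\beta_a\bar P_a$ be the limit. Its weights maximize the likelihood for the components $\bar P_a$, so

$$m\bar\beta_a=\sum_l\bar\beta_a\bar P_a(\pi_l)/\bar Q(\pi_l).$$

For each of the $j$ point masses, the right side has one nonzero term, and that term is $1-o(1)$. This gives the stated weights. The rest of $\bar Q$, once normalized, lies in the closure of $\mathcal M_{K^*-j}$. Corollary A.5(b) therefore gives $\|\bar Q-P^*\|_1\ge\rho_0-o(1)$. ∎

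### D.3 Proof of Theorem 2

For a true component, moving one item in a ranking changes the PL denominator with $t$ terms by at most $e^B$. That denominator is at least $te^{-B}$. So changing one clock changes the log-probability by $O(\log n)$. By McDiarmid's inequality and a union bound, whp the negative log-probability of every training ranking under its own component is within $o(n)$ of that component's entropy. In particular,

$$-\log P^*(\pi_l)\le H+o(n)\quad\text{for all }l.\tag{14}$$

**Lower bound.** Whp at least $m/(2B)$ rankings come from a component of entropy $H$. Condition on the labels, and apply Proposition C.2(a) to these rankings with that component as the truth. Every $Q\in\mathcal M_K$ has log-likelihood ratio at most $CN$ on them. Since $N/m=o(n)$, some $l$ has $-\log Q(\pi_l)\ge H-o(n)$. By (1),

$$\Lambda_{K+1}\ge\Lambda_K+H-o(n)\quad\text{for all }K<K_{\max}.\tag{15}$$

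If $m\le(1-\eta)m_{\rm BIC}$, the penalty per component is $\frac n2\log m\le H-\eta n/2$. This proves (i).

**Upper bound.** Suppose $m/N\to\infty$ and $K>K^*$, and let $Q\in\mathcal M_K$ have $\ell(Q)\ge0$. By (11) and (14),

$$\ell(Q)\le jH+\ell_I(Q^\flat)+o(n).$$

Thus $\ell_I(Q^\flat)\ge-CN$, and Proposition C.2(a) gives $h(Q^\flat,P^*)=o(1)$. By Corollary A.5(b), $r=K-j-K^*\ge0$.

Suppose $r=0$. After shifts, the anchors are within $\sqrt n$ of the true utilities in $\ell_1$ norm, and their weights are at least $c$. By (4), $Q^\flat\ge e^{-C\sqrt n\log n}P^*$ pointwise. Hence

$$\ell_I(Q^\flat)\le\ell(Q^\flat)+o(n)\le\Lambda_{K^*}+o(n).$$

If $r\ge1$, use Proposition C.2(b) and $\Lambda_{K^*}\ge0$ instead. The two cases together give

$$\Lambda_K-\Lambda_{K^*}\le(K-K^*)\max\Big\{H+o(n),\ \frac n2\log\frac mn+Cn\log\log n\Big\}.\tag{16}$$

For $m\le n^{3-\eta}$, the first entry of the maximum is the larger. So (15) and (16) prove (iii).

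For $m\ge(1+\eta)m_{\rm BIC}$, both entries are smaller than $\frac n2\log m$, so BIC rejects every $K>K^*$. For $K<K^*$, Proposition C.2(a) and Corollary A.5(b) give $\Lambda_K\le-cm+CN$. Since $m\ge cn^2$, BIC rejects these orders too. This proves (ii). ∎

### D.4 Proof of Proposition 4

Lemma A.1(d) bounds the KL divergence of each true component from the uniform law by a constant. Hence $H=N-O(1)$, and Stirling's formula gives $m_{\rm BIC}\sim n^2/e^2$. Data processing from the clocks gives $D_K\le\bar D_K$.

For the reverse inequality, choose $Q_n\in\mathcal M_K$ with $\mathrm{KL}(P^*\|Q_n)\to\liminf D_K$ along a subsequence. We may assume that the weights converge, and that each component has either bounded or diverging $\|\cdot\|_\circ$-norm. By Lemma A.1(b), there are events $E_n$ whose probability tends to zero under $P^*$ and to one under every diverging component.

Shift the other components so that $\|\theta\|_2\le C$, and assume their first $L$ utilities converge. For $i\le L$, define

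$$\hat T_i=-\log\frac{1+\#\{j>L:\pi(j)>\pi(i)\}}n .$$

Under these components and under the true ones, $\hat T_i-T_i\to0$ in probability. The nondiverging components thus contribute a limit measure for $\hat T$ that is bounded above by a mixture $f$ of $K$ exponential products.

Take a bounded continuous $\phi$, and set $\psi=\phi(\hat T)-M\mathbf 1_{E_n}$ in the variational inequality

$$\mathrm{KL}(P^*\|Q_n)\ge\mathbb E_{P^*}\psi-\log\mathbb E_{Q_n}e^\psi .$$

Letting $n\to\infty$ and then $M\to\infty$ gives $\liminf D_K\ge\int\phi f^*-\log\int e^\phi f$. The supremum of the right side over $\phi$ is $\mathrm{KL}(f^*\|f)\ge\bar D_K$.

Finally, the best single exponential product matches the coordinate means of $f^*$. This gives the formula for $\bar D_1$. ∎
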